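# The Transition Layer Can Be Anywhere: Sharp Recovery Thresholds in Semi-open Attention Networks with Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-open model hides some of its layers, which an attacker must replace with recovered weights. For residual self-attention with weights bounded by $D$, Huang et al. (2024) state that there is a transition fraction $\alpha^*(D)$: a random recovery of an earlier layer makes all output tokens identical, in every victim model. We study this question for large weights in their architecture, which has one unmasked head, identity values and no feed-forward layers. We use Frobenius normalization and assume $n\ge 2d$ tokens of dimension $d\ge2$. Once $D$ exceeds a dimension-dependent constant, we construct for **every** $\alpha^*\in(0,1)$ a victim with a sharp transition at $\alpha^*$ on an open set of inputs. The victim itself does not collapse. Recovering layer $\alpha L$ of $L$ causes collapse almost surely if $0<\alpha<\alpha^*$, at an exponential rate that we determine. If $\alpha>\alpha^*$, no recovered weights cause collapse. We also construct a periodic victim for which, on an open set of inputs, no recovery causes collapse at any $\alpha>0$. For large weights, therefore, the transition is not determined by $D$, and the claim for all victims is false even for generic inputs.

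## 1 Introduction

A vendor who deploys a language model on a customer's hardware can keep only a few layers in secure memory. An attacker can copy the public layers and train substitutes for the rest. The vendor must therefore decide which layers to hide.

Huang et al. (2024) give experimental evidence for hiding bottom layers, and support it with a theorem on infinitely deep residual attention networks. Their Theorem 1 asserts that, for weights bounded by $D$, some $\alpha^*\in(0,1)$ depending on $D$ has two properties. If the hidden layer is at relative depth $\alpha<\alpha^*$, a random recovery almost surely makes all output tokens identical, for every victim and every input in a countable domain. If $\alpha>\alpha^*$, some victim avoids this collapse on some input, whatever weights are recovered.

This leaves the transition itself unclear. The second property may rest on one exceptional input. The first does not separate the recovered model from the victim, which may collapse as well. There is also a gap in the proof. Its Lemma 2 says that every layer exactly doubles the magnitude of the token mean, which relies on the columns of the attention matrix summing to one. Softmax normalizes only the rows.

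In this paper, we use the fact that attention can change the mean. We build a fixed-length block of layers that cancels, to first order, every perturbation of a symmetric token configuration, up to scale. Detuning and spacing such blocks lets us choose how long a recovery error takes to reach the output. Our contributions, for $n\ge2d\ge4$ and sufficiently large bounded weights, are as follows.

- With Frobenius normalization, every $\alpha^*\in(0,1)$ is the exact transition fraction of some victim. Both sides of the transition hold for the same victim on the same open set of inputs, where the victim does not collapse. The weight bound does not depend on $\alpha^*$. (see Section 4.1)
- Before the transition, we determine the exponential rate of collapse. Random recovery errors that vanish polynomially with depth already cause it. (see Section 4.1)
- With Frobenius or spectral normalization, there is a victim that, on an open set of inputs, does not collapse even if all layers after the first $O(\log L)$ receive arbitrary bounded weights. So the collapse statement cannot hold for all victims at any $\alpha>0$. (see Section 4.2)

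## 2 Related Works

**Semi-open Models.** Query-based model extraction goes back to Tramèr et al. (2016), and Zanella-Béguelin et al. (2021) consider language models with a public component. The closest work is Huang et al. (2024). The architecture, the notion of a transition layer and the comparison of the token mean with its complement are theirs. A later version (Huang et al., 2025) states the theorem with "rank one" in place of "identical rows".

**Rank Collapse.** Dong et al. (2021) prove collapse for pure attention. Wu et al. (2024) analyze masks and layer normalization, and Herasimchyk et al. (2026) give a collapse criterion for causal attention rollout with residual connections. Geshkovski et al. (2023) study rescaled tokens and their shrinking convex hull. Our Proposition 1 is a routine use of these averaging arguments.

**Configurations That Avoid Collapse.** For tokens normalized to a sphere, collapse can be avoided with suitable value matrices (Wu et al., 2024) or random ones (Fedorov et al., 2026). Yi (2026) constructs attracting multi-cluster states for causal attention whose value matrix has distinct eigenvalues. These works do not treat a replaced layer. Here the value matrix is the identity, and stability must come from queries and keys alone. Removing a linearized error in finitely many steps is the classical idea of deadbeat control.

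## 3 Preliminaries

### 3.1 Security Threat: Recovery of a Hidden Layer

**Victim Model.** The rows of a nonzero matrix $X\in\mathbb R^{n\times d}$ are tokens. A layer with weights $w=(K,Q)$, where $K,Q\in\mathbb R^{d\times d_Q}$, is

$$
\varphi(X;w)=(I+P)X,\qquad P=\operatorname{softmax}\Big(\frac{XAX^\top}{\|X\|^2}\Big),\qquad A=\frac{QK^\top}{\sqrt{d_Q}}. \tag{1}
$$

Huang et al. do not specify the matrix norm in (1). Unless stated otherwise, $\|\cdot\|$ is the Euclidean or Frobenius norm. A victim is a bounded sequence $(w_l)_{l\ge1}$, with states $X_0=X$ and $X_l=\varphi(X_{l-1};w_l)$.

**Recovered Model.** At depth $L$, the hidden layer is $m=\lceil\alpha L\rceil$, where $\alpha\in(0,1]$. The attacker replaces $w_m$ by $\hat w$ and keeps the other layers. We write $\hat X_l$ for the resulting states.

### 3.2 Problem Formulation

Let $J=\mathbf 1\mathbf 1^\top/n$. We measure collapse by the **collapse ratio**

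$$
\rho(X)=\frac{\|JX\|}{\|(I-J)X\|}\in[0,\infty].
$$

If $\rho(\hat X_L)\to\infty$, every limit point of $\hat X_L/\|\hat X_L\|$ has identical rows. If $\rho(\hat X_L)\to0$, every limit point is orthogonal to all matrices with identical rows. This formulation does not presuppose that the normalized output converges.

Collapse alone does not show that a recovery has failed.

**Proposition 1.** *Suppose the convex hull of the rows of $X$ does not contain the origin. For every victim, every $\hat w$ and every $\alpha\in(0,1]$, the matrices $X_L/\|X_L\|$ and $\hat X_L/\|\hat X_L\|$ converge to the same matrix, which has identical rows.*

The proof is in Appendix B. We are led to the following question.

*Can a victim avoid collapse on an open set of inputs while its recovered copy collapses exactly when the hidden layer precedes a transition? If so, where can that transition lie?*

## 4 Methodology

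We first show that the transition can lie at any fraction of the depth, and then that it can be absent. We write $\sigma_{\min}$ for the $d$-th singular value.

### 4.1 A Sharp Transition Layer at Any Relative Depth

**Theorem 1.** *Let $d\ge2$, $n\ge2d$ and $d_Q\ge1$. There is a constant $D_0=D_0(n,d,d_Q)$ with the following property. For every $\alpha^*\in(0,1)$, there are a victim with $\|K_l\|,\|Q_l\|\le D_0$ and a nonempty open set $U\subset\mathbb R^{n\times d}$ such that, for every $X\in U$, the following hold as $L\to\infty$.*

*(0) The victim does not collapse: $\rho(X_L)\to0$ and $\liminf\sigma_{\min}(X_L)/\|X_L\|>0$.*

*(1) For Lebesgue-almost every $\hat w$ and every $\alpha\in(0,\alpha^*)$,*
$$\rho(\hat X_L)=2^{(1-\alpha/\alpha^*+o(1))L}\to\infty .$$

*(2) For every $\hat w$ and every $\alpha\in(\alpha^*,1]$,*
$$\rho(\hat X_L)\le2^{(1-\alpha/\alpha^*+o(1))L}\to0 .$$

**Remark 1:** The proof is in Appendix A. Centrally symmetric token configurations stay symmetric under all weights and have mean zero. Our victim alternates long runs of uniform attention, which double the mean at each layer, with short repair blocks, which shrink it. Its asymmetry at layer $m$ is about $2^{m-m/\alpha^*}$. A recovered layer increases this by at most a constant factor, which gives (2). However, it also distorts the symmetric part, so the following repair blocks fail. The mean then reaches order one near layer $m/\alpha^*$, which gives (1).

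**Remark 2:** If $\hat w$ has a density, statement (1) holds almost surely on all of any countable domain $\mathcal X\subset U$. The proof also gives (1) almost surely for $\hat w=w_m+m^{-k}\Gamma$, where $\Gamma$ is standard Gaussian and $k>0$ is arbitrary. An exact recovery does not collapse, by (0), so the collapse is caused by the recovery error.

**Remark 3:** The set $U$ is an open cone around a matrix whose last $n-2d$ rows vanish. For any bounded vocabulary, there is thus a fixed prefix of $2d$ large vectors all of whose continuations to length $n$ lie in $U$.

### 4.2 A Victim with No Transition at a Positive Relative Depth

Theorem 1(1) concerns a constructed victim. The next result shows that it cannot be extended to all victims.

**Theorem 2.** *Let $d\ge2$, $n\ge2d$ and $d_Q\ge1$, and let the norm in the layer (1) be either the Frobenius or the spectral norm. There are a periodic victim, a nonempty open set $U$ and constants $C,\delta>0$ such that the following hold for every $X\in U$.*

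*(1) Fix $R>0$. If the depth-$L$ recovered model keeps the first $\lceil C\log L\rceil$ layers and has arbitrary weights of norm at most $R$ in all later layers, then $\rho(\hat X_L)\to0$.*

*(2) If the weights of every layer are changed by at most $\delta$, then $\rho(\hat X_L)\to0$ and $\liminf\sigma_{\min}(\hat X_L)/\|\hat X_L\|>0$.*

**Remark 4:** The proof is in Appendix B. By statement (1), for large $D$ the collapse claim of Huang et al. (2024) fails for every $\alpha>0$ and every $\hat w$. Removing a null set of inputs does not repair it. Statement (2) likewise refutes the rank-one version of Huang et al. (2025). Indeed, some position in the period is hidden for infinitely many $L$, and a law with full support puts $\hat w$ within $\delta$ of its weights with positive probability.

### 4.3 Discussions

**Number of Tokens.** If $n\le d$, inputs with linearly independent rows are dense, and Proposition 1 applies to them. Both theorems then fail, so the condition $n\ge2d$ is optimal up to a factor of two. We leave the range $d<n<2d$ open.

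**Limitations.** The victims are constructed rather than trained, and avoiding collapse does not make a model useful. The set $U$ may be small, and we do not estimate $D_0$. Theorem 1 is proved only for Frobenius normalization. Our results concern the architecture (1) and do not dispute the experiments of Huang et al.

## 5 Conclusion

In the architecture (1), with Frobenius normalization, $n\ge2d\ge4$ and large bounded weights, a sharp transition layer can occur at any relative depth, and it can also be absent. Both behaviors occur on open sets of inputs. In this regime, a rule for choosing the hidden layer must use more about the victim than a bound on its weights.

## A Proof of Theorem 1

We compute the derivative of a layer, build the repair block, and show that a recovered layer disables it. We then construct the victim. Two independent technical lemmas are deferred to A.6.

Throughout, $\mathrm dF(S)$ is the derivative of $F$ at $S$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. We write $x\asymp y$ if each is at most a constant times the other, with constants depending only on $n$ and $d$.

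### A.1 Model Overview

For $k\le d$, call $\{2k-1,2k\}$ the $k$-th *pair* of rows. Let $v_k\in\mathbb R^n$ equal $(1,-1)$ on this pair and zero elsewhere. A vector is *odd* if it lies in the span of the $v_k$. It is *even* if it is orthogonal to that span, that is, constant on each pair. A matrix is odd or even if all its columns are.

Decompose $X=X^o+X^e$ accordingly, and put $\operatorname{ev}(X)=\|X^e\|/\|X\|$. Since $JX^o=0$ and $JX^e$ is even,

$$
\rho(X)\le\|X^e\|/\|X^o\|\le2\operatorname{ev}(X)\qquad\text{if }\operatorname{ev}(X)\le1/2. \tag{2}
$$

The map $\varphi$ is positively homogeneous in $X$, and real analytic in $(X,w)$ for $X\ne0$. A *zero layer* has $w=0$ and acts as $I+J$. It fixes odd matrices, doubles $JX$ and fixes $(I-J)X$. A run of $g$ zero layers acts as

$$
(I+J)^g=2^gG_{2^{-g}},\qquad G_\lambda=J+\lambda(I-J). \tag{3}
$$

**Lemma 1.** *For every $R$ there is $\Lambda\ge2$ such that every layer with $\|w\|\le R$ has the following properties.*

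*(a) The rows of $\varphi(X)/2$ lie in the convex hull of the rows of $X$.*

*(b) The layer changes each of $\|X\|$, $\sigma_{\min}(X)$ and $\|(I-J)X\|$ by a factor in $[\Lambda^{-1},\Lambda]$.*

*(c) It maps odd matrices to odd matrices, and $\operatorname{ev}(\varphi(X))\le\Lambda\operatorname{ev}(X)$. For a zero layer, the factor is at most $2$.*

*Proof.* Part (a) holds because $(I+P)/2$ is row-stochastic.

The logits are bounded in terms of $R$, so all entries of $P$ are at least some $c>0$. Looking at a largest coordinate of $y$ gives $\|(I+P)y\|_\infty\ge2c\|y\|_\infty$. Hence $I+P$ and its inverse are uniformly bounded. Both preserve the constant vectors, so they are also bounded modulo constants. This proves (b).

Let $\Pi$ swap the two rows of every pair. Then $\varphi(-\Pi X)=-\Pi\varphi(X)$, and the odd matrices are the fixed points of $-\Pi$. So oddness is preserved. With $\varphi(0)=0$, homogeneity makes $\varphi$ globally Lipschitz, uniformly for $\|w\|\le R$. Therefore
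$$\|\varphi(X)^e\|\le\|\varphi(X)-\varphi(X^o)\|=O(\|X^e\|),$$
and (c) follows from (b) after enlarging $\Lambda$. A zero layer at most doubles $\|X^e\|$ and does not decrease $\|X\|$. ∎

### A.2 Derivatives on the Odd and Even Components

For $r\in(0,\infty)^d$, let $S(r)=\sum_kr_kv_ke_k^\top$, and put $S^*=S(1,\dots,1)$. An *axis layer* has $A=ae_ke_k^\top$. It is realized by matrices $K,Q$ of rank at most one and norm $|a|^{1/2}d_Q^{1/4}$. At $S(r)$, its logits are $b\,v_kv_k^\top$ with $b=ar_k^2/\|S(r)\|^2$. We then call it the *move* $(k,b)$. Every real $b$ is available at every $S(r)$.

Define

$$
W=2\cosh b+n-2,\quad \mu=\frac{2\sinh b}{W},\quad \gamma=\frac{(n-2)(1-b\mu)}{W},\quad \theta=\frac{2b\mu'}{1+\mu},
$$

where $\mu'=d\mu/db$. The function $\mu$ increases from $-1$ to $1$. Both $b\mu'$ and $\gamma$ tend to zero as $|b|\to\infty$. Since $1+\mu=(2e^b+n-2)/W$, we have $\mu'/(1+\mu)\to1$ as $b\to-\infty$. Hence $\theta$ takes every negative value.

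**Lemma 2.** *The move $(k,b)$ maps $S(r)$ to $S(r')$, where $r'_k=(1+\mu)r_k$ and $r'_j=r_j$ for $j\ne k$. Its derivative at $S(r)$ preserves the even and odd subspaces and acts as follows.*

*(a) On even matrices it acts column by column. A column $j\ne k$ is multiplied by $I+P$. Column $k$ is transformed by a linear map $T(b)$. If $y$ has value $x_1$ on pair $k$, mean $x_2$ off that pair and overall mean $\bar y$, then*

$$
(T(b)y)_i=\begin{cases}(2+b\mu')x_1+\gamma(x_2-x_1),& i\text{ in pair }k,\\ (1+2b/n)y_i+\bar y,&\text{otherwise.}\end{cases} \tag{4}
$$

*(b) Write an odd perturbation as $\sum_{i,j}r_j\omega_{ij}v_ie_j^\top$, and its image as $\sum_{i,j}r'_j\omega'_{ij}v_ie_j^\top$. Put $\nu=\sum_jr_j^2\omega_{jj}/\|r\|^2$. Then*

$$
\omega'_{kk}=\omega_{kk}+\theta(\omega_{kk}-\nu), \tag{5}
$$

$$
\omega'_{jk}=\frac{1+2b/n}{1+\mu}\,\omega_{jk},\qquad \omega'_{kj}=(1+\mu)\omega_{kj}+\frac{2b}{W}\,\omega_{jk}\qquad(j\ne k), \tag{6}
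$$

*and the other coordinates are unchanged.*

*Proof.* Rows of $P$ outside pair $k$ are uniform. Row $2k-1$ has entries $e^b/W$ and $e^{-b}/W$ on the pair, and $1/W$ elsewhere. Row $2k$ has the two pair entries swapped. Thus $Pv_k=\mu v_k$ and $Pv_j=0$ for $j\ne k$, which gives $r'$.

Let a perturbation $Y$ have columns $y_j$, and put $\nu=\langle S(r),Y\rangle/\|S(r)\|^2$. This is zero for even $Y$ and agrees with (b) for odd $Y$. The derivative of the logits is
$$\frac b{r_k}(y_kv_k^\top+v_ky_k^\top)-2b\nu v_kv_k^\top .$$
Let $\operatorname{Cov}_i$ denote covariance under row $i$ of $P$. Differentiating the softmax shows that entry $(i,j)$ of the image of $Y$ is

$$
((I+P)y_j)_i+\frac{br_j}{r_k}\Big[\big(y_{k,i}-2\nu r_kv_{k,i}\big)\operatorname{Cov}_i(v_j,v_k)+v_{k,i}\operatorname{Cov}_i(v_j,y_k)\Big].
$$

The required covariances are as follows.

- For $j\ne k$, $\operatorname{Cov}_i(v_j,v_k)=0$.
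- $\operatorname{Cov}_i(v_k,v_k)$ equals $\mu'$ for $i$ in pair $k$, and $2/n$ otherwise.
- For $i$ in pair $k$ and $j\ne k$, $\operatorname{Cov}_i(v_j,y_k)=\langle v_j,y_k\rangle/W$.
- For $i$ in pair $k$, $\operatorname{Cov}_i(v_k,y_k)$ equals $-v_{k,i}\mu(n-2)(x_2-x_1)/W$ if $y_k$ is even, and $r_k\omega_{kk}\mu'$ if $y_k$ is odd.

Substituting them gives (4)–(6). ∎

Let $H_k$ be the plane of vectors that equal a constant $x_1$ on pair $k$ and a constant $x_2$ off it. By (4), $T(-n/2)$ maps every even vector into $H_k$. In the coordinates $(x_1,x_2)$, the map $T(b)$ acts on $H_k$ by

$$
M(b)=\begin{pmatrix}2+b\mu'-\gamma&\gamma\\ 2/n&2(n-1+b)/n\end{pmatrix}. \tag{7}
$$

Let $\mathcal C$ be the closed set of even vectors that are entrywise nonnegative or belong to $H_1$.

### A.3 The Repair Block

**Lemma 3.** *There are an integer $p$, a constant $a_0$, a compact set $\mathcal R\subset(0,\infty)^d$ and a linear functional $\chi$ on $\mathbb R^{n\times d}$ with $\chi(\mathbf 1e_1^\top)=1$, all depending only on $n,d$, such that the following holds. For each $\eta\in[0,1]$ there is a composition $B_\eta$ of $p$ axis layers with $|a|\le a_0$ for which:*

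*(a) Every initial segment of $B_\eta$ maps $S^*$ into $S(\mathcal R)$, and $B_\eta(S^*)$ is a positive multiple of $S^*$.*

*(b) There is a nonnegative even vector $u_\eta$ with $\|u_\eta\|\asymp1$ such that, for all $Y$,*
$$\mathrm dB_\eta(S^*)Y\in\eta\,\chi(Y)\,u_\eta e_1^\top+\mathbb RS^*.$$

*(c) Let $z$ be even and in a fixed small neighborhood of $\mathbf 1$. The derivative at $S^*$ of each initial segment maps $ze_1^\top$ to $z'e_1^\top$ with $z'\in\mathcal C$. Up to a fixed position in the block $\|z'\|\asymp1$, and afterwards $\|z'\|\asymp\eta$.*

*Proof.* Take $b_0,u,\psi,h$ from Lemma 6, so that

$$
M(b_0)M(b)M(b_0)=h(b)\,u\psi. \tag{8}
$$

Fix a compact interval whose image under $h$ contains $[0,1]$, and choose $b(\eta)$ in it with $h(b(\eta))=\eta$.

We need one more parameter. By (6), the moves $(k,b),(k,-n/2)$ send $(\omega_{jk},\omega_{kj})=(1,0)$ to

$$
\Big(0,\ \big(1+\mu(-n/2)\big)\frac{2b}{W(b)}-\frac{n}{W(n/2)}\cdot\frac{1+2b/n}{1+\mu(b)}\Big).
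$$

The second coordinate is negative at $b=0$ and tends to $+\infty$ as $b\to-\infty$. Let $b_1$ be a zero of it.

The block starts at $S^*$ and has four stages.

*Stage 1.* We use moves with $k\ge2$ to make the diagonal $(\omega_{11},\dots,\omega_{dd})$ of every odd perturbation constant. By (5), all moves fix constant diagonals, and moves with $k\ge2$ fix $\omega_{11}$. So it suffices to annihilate the hyperplane $\omega_{11}=0$.

Given a nonzero vector in that hyperplane, choose $k$ maximizing $|\omega_{kk}|$. Since $r_1>0$, we have $|\nu|<|\omega_{kk}|$. We can therefore choose $b$ with $\theta(b)=-\omega_{kk}/(\omega_{kk}-\nu)<0$. This move sets $\omega_{kk}$ to zero and changes no other diagonal coordinate. At most $d-1$ moves annihilate the vector. We do this in turn for the current images of a basis of the hyperplane.

*Stage 2.* On column $1$, make the moves with parameters $-n/2,\ b_0,\ b(\eta),\ b_0$.

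*Stage 3.* For $k=2,\dots,d$ in order, make the moves on column $k$ with parameters $b_1,\ -n/2,\ b_0,\ b(0),\ b_0$.

*Stage 4.* The ratios $r_1/r_k$ now lie in a compact subset of $(0,\infty)$ independent of $\eta$. Fix an integer $q_0$ so that all $(r_1/r_k)^{1/q_0}$ are at most $3/2$. For each $k\ge2$, make $q_0$ equal moves on column $k$ with $1+\mu$ equal to this root. All coordinates of $r$ then agree.

The number of moves is fixed. All their data depend continuously on $b(\eta)$, which lies in a compact interval. This gives $p$, $a_0$, $\mathcal R$ and (a).

*Odd perturbations.* Let $j<k$. The move $(j,-n/2)$ sets $\omega_{kj}=0$, and this persists until the turn of column $k$ in Stage 3. The moves $(k,b_1),(k,-n/2)$ then annihilate both $\omega_{jk}$ and $\omega_{kj}$, and they remain zero. Together with Stage 1, this shows that every odd perturbation is mapped into $\mathbb RS^*$.

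*Even perturbations.* Each column $k\ge2$ is sent into $H_k$ by the move $(k,-n/2)$. It is then annihilated, by (8) and $h(b(0))=0$.

In Stages 1, 3 and 4, the first column is multiplied by matrices $I+P$. These double $\mathbf 1$, preserve nonnegativity and change norms by bounded factors. After the first move of Stage 2, the first column is a vector $y\in H_1$ that depends linearly on $Y^e$ and not on $\eta$. By Lemma 6(b), $\psi y>0$ when $Y=\mathbf 1e_1^\top$. Let $\chi(Y)$ be $\psi y$ divided by this positive value.

The next three moves produce $(\psi y)u$, then $(\psi y)M(b(\eta))u$, and then $\eta(\psi y)u$. The vector $u$ is positive, and $\|M(b(\eta))u\|\asymp1$ by Lemma 6(d) and compactness. This proves (b) and (c). ∎

### A.4 Amplification after a Recovered Layer

The next lemma shows that, after a typical recovered layer, a bounded number of axis layers cannot cancel the mean. Its constants do not depend on the number of zero layers.

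**Lemma 4.** *For each integer $N\ge1$ there are $C_N\ge1$ and $c_N>0$ with the following property. Let $F_{\hat w}$ be a composition of $q$ layers whose first layer has weights $\hat w$. Suppose the others are zero layers, except for at most $N$ axis layers with $|a|\le a_0$. Let $S\in S(\mathcal R)$, and let $z\in\mathcal C$ be a unit vector.*

*(a) If $\|\hat w\|\le N$, then $\|F_{\hat w}(S)\|\le C_N$ and $\|\mathrm dF_{\hat w}(S)Y\|\le C_N2^q\|Y\|$ for all $Y$. If also $2^q\|Y\|\le1/C_N$, then*
$$\|F_{\hat w}(S+Y)-F_{\hat w}(S)-\mathrm dF_{\hat w}(S)Y\|\le C_N(2^q\|Y\|)^2 .$$

*(b) For every $\varepsilon>0$,*
$$\operatorname{vol}\big\{\hat w:\ \|\hat w\|\le N,\ \|J\,\mathrm dF_{\hat w}(S)[ze_1^\top]\|\le2^q\varepsilon\big\}\le C_N\varepsilon^{c_N}.$$

*Proof.* (a) The orbit of $S$ is odd, so zero layers do not move it. By Lemma 1(b), it stays in a compact set of nonzero matrices depending only on $N$. Near this set, the at most $N+1$ nonlinear layers have bounded first and second derivatives. Zero layers are linear with norm $2$. This gives the first two bounds.

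After $i$ layers, the perturbed orbit is within $O_N(2^i\|Y\|)$ of the orbit of $S$. A nonlinear layer there contributes a Taylor error $O_N(4^i\|Y\|^2)$, which the later derivatives multiply by $O_N(2^{q-i})$. Summing at most $N+1$ such terms gives the last bound.

(b) Suppose there are $N'\le N$ axis layers, and let $g_0,\dots,g_{N'}\ge0$ be the lengths of the runs of zero layers. Let $\Delta_0,\dots,\Delta_{N'}$ be the derivatives of the first layer and of the axis layers along the orbit of $S$. They do not depend on the $g_i$. Put $\lambda_i=2^{-g_i}$ and

$$
f(\hat w)=\mathbf 1^\top\big(G_{\lambda_{N'}}\Delta_{N'}\cdots G_{\lambda_0}\Delta_0[ze_1^\top]\big)e_1 .
$$

By (3), the norm in (b) is at least $2^{q-N-1}n^{-1/2}|f(\hat w)|$.

Now allow each $\lambda_i$ to range over $[0,1]$. The parameters of $f$ are $S$, $z$, $N'$, the axis layers and the $\lambda_i$, and they range over a compact set. Each $f$ is real analytic on the whole weight space, and its derivatives are jointly continuous in $\hat w$ and the parameters. By Lemma 7, it remains to show that no such $f$ vanishes identically.

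Let $\hat w$ realize the move $(1,b)$ at $S$, and let $b\to-\infty$. This sends $r_1$ to zero and leaves $r_2$ unchanged. Each later axis layer is a move $(k,b')$ with $|b'|\le a_0/2$, so it changes $r_k$ by a factor bounded above and below. Hence $r_1/r_2\to0$ along the whole orbit, and every later move on column $1$ has $b'\to0$.

By Lemma 2(a), such a move acts on the first column by $T(b')\to T(0)=I+J$. The other moves act on it by $I+P\ge I$, and $G_\lambda\ge I/n$, where the inequalities are entrywise. Along a subsequence, the product of all factors after $\Delta_0$ therefore converges, on the first column, to multiplication by a nonnegative matrix $V$ with positive diagonal.

There are two cases.

- If $(z_3,\dots,z_n)\ne0$, then (4) gives $T(b)z/b\to\frac2n(0,0,z_3,\dots,z_n)$. Since $z\in\mathcal C$, the nonzero entries of this limit have one sign.
- Otherwise $z_1\neq0$, and $T(b)z\to2z_1(1,1,1/n,\dots,1/n)$.

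In both cases the limit $y$ satisfies $\mathbf 1^\top Vy\ne0$. So $f/b$ or $f$ has a nonzero limit along the subsequence, and $f\not\equiv0$. ∎

### A.5 Proof of Theorem 1

**The Victim.** Put $\beta=1/\alpha^*$ and $\kappa=\beta-1>0$. Choose a nondecreasing integer function $N(m)\to\infty$ that grows so slowly that, for large $m$,

$$
N(m)\le\log m,\qquad C_{N(m)}\le m,\qquad C_{N(m)}2^{-c_{N(m)}\sqrt m}\le2^{-m^{1/3}}. \tag{9}
$$

This is possible because, for each fixed $N$, these inequalities hold for all large $m$.

Let $t_0=0$, let $t_1$ be a large integer, and for $j\ge1$ put
$$t_{j+1}=t_j+\Big\lceil t_j\big/\sqrt{N(\sqrt{t_j})}\,\Big\rceil .$$
Then $t_{j+1}/t_j\to1$ and $t_{j+1}-t_j\ge t_j/\log t_j$. In particular, $j=O(\log^2t_j)$.

For $j\ge1$, let $\tau_j=\lfloor(t_i+t_{i+1})/2\rfloor$, where $i$ satisfies $t_i\le\beta t_j<t_{i+1}$. Set $\tau_0=\tau_1$. The sequence $\tau_j$ is nondecreasing, and $\tau_j/t_j\to\beta$.

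For each $j\ge1$, layers $t_j-p+1,\dots,t_j$ of the victim form the block $B_{\eta_j}$, where
$$\eta_j=2^{\tau_{j-1}-\tau_j}\in(0,1].$$
All other layers are zero layers. The weights are bounded by $D_0=a_0^{1/2}d_Q^{1/4}$, which does not depend on $\alpha^*$. The schedule has three properties.

- **(S1)** The first $L$ layers contain $O(\log^2L)$ nonzero layers.
- **(S2)** For large $m$, at most $N(m)$ nonzero layers lie in $[m,2\beta m]$. Indeed, $\sqrt{t_j}\le m$ when $t_j\le3\beta m$, so $[m,3\beta m]$ contains $O(\sqrt{N(m)})$ of the $t_j$.
- **(S3)** For large $j$, all layers within distance $\tau_j^{3/4}$ of $\tau_j$ are zero layers.

**Lemma 5.** *If $t_1$ is large enough, there is a nonempty open cone $U$ with the following property. For every $X\in U$ and all large $m$, the state $X_{m-1}$ is a positive multiple of*

$$
S+\xi(ze_1^\top+E),\qquad \xi=2^{m-\tau(m)+O(\log^2m)},\qquad\|E\|\le2^{-\kappa m/4}. \tag{10}
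$$

*Here $S\in S(\mathcal R)$, $z\in\mathcal C$ is a unit vector, $\tau(m)$ is one of the $\tau_j$, and $\tau(m)/m\to\beta$.*

*Proof.* Let $z_0=\frac n2(1,1,0,\dots,0)$ and $\xi_0=2^{-\tau_0}$. For a small $\varepsilon_0>0$ depending only on $n,d$, put
$$U=\{c\,(S^*+\xi_0(z_0e_1^\top+E_0)):\ c>0,\ \|E_0\|<\varepsilon_0\}.$$
We show by induction that $X_{t_j}$ is a positive multiple of $S^*+\xi_j(z_je_1^\top+E_j)$, where $z_j$ is even and nonnegative with mean one, and

$$
|\log_2\xi_j-t_j+\tau_j|\le Cj,\qquad\|E_j\|\le\varepsilon_02^{-\kappa t_j/2}. \tag{11}
$$

The constant $C$ depends only on $n,d$. The case $j=0$ is the definition of $U$.

Assume the claim for $j$. By (3), $g$ zero layers give the state

$$
S^*+2^g\xi_j(z'e_1^\top+E'),\qquad z'=\mathbf 1+2^{-g}(z_j-\mathbf 1)\ge0,\qquad\|E'\|\le\|E_j\|. \tag{12}
$$

The next block begins after $g=t_{j+1}-t_j-p$ such layers. Write $\zeta=2^g\xi_j$ and $\eta=\eta_{j+1}$, and call the entering state $S^*+Y$. If $\varepsilon_0$ is small and $t_1$ is large, then $z'$ is close to $\mathbf 1$ and $\chi(Y)\in[\zeta/2,2\zeta]$. Moreover,

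$$
\log_2\zeta\le\log_2(\zeta/\eta)\le t_{j+1}+\tau_{j+1}-2\tau_j+Cj\le-\tfrac34\kappa t_{j+1}. \tag{13}
$$

The last inequality holds for all $j\ge0$ once $t_1$ is large. Indeed, as $t_1\to\infty$, the ratios $\tau_j/t_{j+1}$ and $\tau_{j+1}/t_{j+1}$ tend to $\beta$, and $j/t_{j+1}$ tends to zero, uniformly in $j$.

By Lemma 3(b) and Taylor's theorem, uniformly in $\eta$,
$$B_\eta(S^*+Y)=c'S^*+\eta\chi(Y)u_\eta e_1^\top+O(\zeta^2),\qquad c'\asymp1 .$$
Divide by $c'$, and take $z_{j+1}$ to be $u_\eta$ scaled to mean one. Then $\xi_{j+1}\asymp\eta\zeta$ and $\|E_{j+1}\|=O(\zeta/\eta)$. The definition of $\eta$ gives the first inequality in (11) for $j+1$. The second follows from (13) for large $t_1$.

Now let $t_j\le m-1<t_{j+1}$. If the next block has not begun, (11) and (12) give (10) with $\tau(m)=\tau_j$.

Otherwise, Lemma 3(a),(c) show that the state is a positive multiple of
$$S+\zeta\big(z''e_1^\top+O(\|E_j\|+\zeta)\big),$$
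with $S\in S(\mathcal R)$, $z''\in\mathcal C$, and $\|z''\|\asymp1$ or $\|z''\|\asymp\eta$. Put $\xi=\zeta\|z''\|$, and take $\tau(m)=\tau_j$ or $\tau_{j+1}$, respectively. Since $\eta=2^{-o(m)}$, the relative error is at most $2^{-\kappa m/2+o(m)}$. This proves (10). ∎

Fix $X\in U$. By homogeneity, for each $m$ we may scale so that $X_{m-1}$ equals the matrix in (10).

**Proof of (0).** In (10), $\xi\to0$, and $S$ ranges over a compact set of odd matrices of rank $d$. Both assertions follow.

**Proof of (2).** Fix $\hat w$. We have $\operatorname{ev}(X_{m-1})=O(\xi)$. By Lemma 1(c) and (S1),

$$
\operatorname{ev}(\hat X_L)\le2^{L-m+O(\log^2L)}\,\xi=2^{L-\tau(m)+O(\log^2L)}=2^{(1-\alpha/\alpha^*+o(1))L}.
$$

For $\alpha>\alpha^*$ this tends to zero, and inequality (2) gives the stated bound on $\rho$.

**Proof of (1).** For large $m$, put $\tau=\tau(m)$ and $s=\lceil m^{2/3}\rceil$. Let $F_{\hat w}$ consist of layers $m,\dots,\tau-s$ of the recovered model, so that $q=\tau-s-m+1$. By (S2), Lemma 4 applies with $N=N(m)$.

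Let $\mathcal B_m$ be the set in Lemma 4(b) for $\varepsilon=2^{-\sqrt m}$ and the $S,z$ of (10). By (9),

$$
\operatorname{vol}(\mathcal B_m)\le2^{-m^{1/3}}. \tag{14}
$$

By the Borel–Cantelli lemma, almost every $\hat w$ satisfies $\|\hat w\|\le N(m)$ and $\hat w\notin\mathcal B_m$ for all large $m$. This condition does not involve $\alpha$. Fix such a $\hat w$.

Put $\delta_m=2^q\xi=2^{-s+O(\log^2m)}$. The matrix $F_{\hat w}(S)$ is odd, so $J$ annihilates it. Lemma 4(a), (9) and (10) give, for large $m$,

$$
\|J\hat X_{\tau-s}\|\ge\delta_m\big(2^{-\sqrt m}-m2^{-\kappa m/4}-4m\delta_m\big)\ge2^{-2s},\qquad\|\hat X_{\tau-s}\|\le2m .
$$

By (S3), the next $4s$ layers are zero layers. Hence

$$
2^{2s}\le\|J\hat X_{\tau+3s}\|\le2m\,2^{4s},\qquad\|(I-J)\hat X_{\tau+3s}\|\le2m .
$$

All rows of $\hat X_{\tau+3s}$ thus lie within distance $\|\bar x\|/2$ of their mean $\bar x$. If $\alpha<\alpha^*$, then $L\ge\tau+3s$ for large $L$. By Lemma 1(a), the rows of $2^{-(L-\tau-3s)}\hat X_L$ lie in the same ball. Therefore
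$$\|J\hat X_L\|=2^{L-\tau+O(s)}.$$

On the other hand, $\|(I-J)X_{m-1}\|\asymp1$, and zero layers do not change this quantity. Lemma 1(b) and (S1) give $\|(I-J)\hat X_L\|=2^{O(\log^2L)}$. Dividing,
$$\rho(\hat X_L)=2^{L-\tau+o(L)}=2^{(1-\alpha/\alpha^*+o(1))L}.\qquad∎$$

For Remark 2, the density of $w_m+m^{-k}\Gamma$ is bounded by a power of $m$. By (14), the probabilities that it lies in $\mathcal B_m$ are summable. These weights are also almost surely bounded in $m$, so the same proof applies.

### A.6 Technical Lemmas

**Lemma 6.** *Let $n\ge4$, and let $M(b)$ be given by (7). There are a real number $b_0$, a positive column vector $u$ and a row vector $\psi$ such that:*

*(a) $M(b_0)=u\psi$.*

*(b) $\psi M(-n/2)(1,1)^\top>0$.*

*(c) The continuous function $h(b)=\psi M(b)u$ takes every real value.*

*(d) $M(b)u\ne0$ for every $b$.*

*Proof.* We first prove that

$$
2+b\mu'>1\quad\text{for }b\le-n/2,\qquad\gamma<0\quad\text{for }b\le1-n. \tag{15}
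$$

Put $t=-b$. The number $\mu'(b)=\mu'(t)$ is the variance of a variable taking the values $1,-1,0$ with probabilities $e^t/W,\ e^{-t}/W,\ (n-2)/W$. It is at most the second moment about $1$. For $t\ge n/2\ge2$,
$$t\mu'(t)\le t(n-2+4e^{-t})e^{-t}\le t(2t-1)e^{-t}.$$
This is at most $\frac{20}3e^{-2}<1$ on $[2,3]$, and at most $18e^{-3}<1$ for $t\ge3$.

For $t\ge n-1\ge3$, we have $1-\mu(t)=(2e^{-t}+n-2)/W\le te^{-t}<1/2$. Hence $b\mu(b)=t\mu(t)>1$. This proves (15).

Now $\frac n2\det M(b)=M_{11}(b)(n-1+b)-\gamma$. At $b=1-n$ this equals $-\gamma>0$. At $b=-n$ it equals $-(2+b\mu')<0$. Let $b_0\in(-n,1-n)$ be a zero, and put
$$c=n-1+b_0\in(-1,0),\qquad\psi=(1,c),\qquad u=(M_{11}(b_0),\,2/n)^\top .$$
Then (a) holds, and (15) gives $u_1>1>u_2>0$.

The expression in (b) equals $2+b\mu'+c$ at $b=-n/2$, which is positive by (15).

Since $b\mu'$ and $\gamma$ are bounded, $h(b)=4cb/n^2+O(1)$. This gives (c).

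For (d), the second coordinate of $M(b)u$ vanishes only at $b=1-n-u_1/u_2<1-n$. There the first coordinate is $(2+b\mu')u_1+\gamma(u_2-u_1)$, which is positive by (15). ∎

The next lemma is a standard consequence of the following sublevel estimate (see Carbery et al., 1999). If $g$ is smooth on an interval and $|g^{(k)}|\ge\lambda>0$ there, with $k\ge1$, then the set $\{|g|\le\varepsilon\}$ has length at most $C_k(\varepsilon/\lambda)^{1/k}$.

**Lemma 7.** *Let $(f_\pi)$ be real analytic functions on a Euclidean space, indexed by a compact metric space. Suppose that none vanishes identically, and that $f_\pi(w)$ and all its $w$-derivatives are jointly continuous in $(\pi,w)$. For each $R$ there are $C,c>0$ such that, for all $\pi$ and $\varepsilon>0$,*
$$\operatorname{vol}\{w:\ \|w\|\le R,\ |f_\pi(w)|\le\varepsilon\}\le C\varepsilon^c .$$

*Proof.* Fix $(\pi,w)$. By analyticity, some directional derivative $\partial_e^kf_\pi(w)$ with $k\ge0$ is nonzero. It stays bounded away from zero on the product of a neighborhood of $\pi$ and a cube around $w$ with one edge parallel to $e$.

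If $k=0$, the sublevel set misses this cube for small $\varepsilon$. If $k\ge1$, the one-dimensional estimate and Fubini's theorem bound its volume in the cube by $O(\varepsilon^{1/k})$, uniformly on the neighborhood. Finitely many such products cover the compact set of pairs with $\|w\|\le R$. This proves the bound for small $\varepsilon$, and enlarging $C$ covers the remaining values. ∎

## B Proofs of Theorem 2 and Proposition 1

### B.1 Proof of Theorem 2

We begin with the Frobenius norm. The victim repeats the block $B_0$ of Lemma 3. Represent each ray near $S^*$ as $S^*+Y$ with $Y\perp S^*$. In this chart the block is a smooth map $\Phi$, and Lemma 3 gives $\Phi(0)=0$ and $\mathrm d\Phi(0)=0$.

Choose $C'\ge1$ and $0<\varrho\le1/(2C')$ such that, for $\|Y\|\le\varrho$,
$$\|\Phi(Y)\|\le C'\|Y\|^2,\qquad\|\mathrm d\Phi(Y)\|\le1/4,\qquad\sigma_{\min}(S^*+Y)\ge\sigma_{\min}(S^*)/2 .$$
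Let $U$ be the union of the rays with $\|Y\|<\varrho$.

(1) After $j$ blocks, $\|Y\|\le2^{-2^j}$. With $j=\lceil2\log_2L\rceil$, this gives $\operatorname{ev}(X_{pj})\le2^{-L^2}$. Whatever bounded weights follow, Lemma 1(c) gives $\operatorname{ev}(\hat X_L)\le\Lambda^L2^{-L^2}\to0$. Inequality (2) completes the proof.

(2) For small $\delta$, every perturbed block induces a map $\tilde\Phi$ with $\|\tilde\Phi(0)\|\le\varrho/2$ that is $\frac12$-Lipschitz on the ball $\|Y\|\le\varrho$. It therefore maps this ball into itself. It also preserves oddness, so
$$\|\tilde\Phi(Y)^e\|\le\|\tilde\Phi(Y)-\tilde\Phi(Y^o)\|\le\tfrac12\|Y^e\|.$$
Both conclusions follow at the ends of blocks. Lemma 1(b),(c) extend them to all layers.

**Spectral Normalization.** Lemma 1 is unchanged, since its proof needs only that the normalizing norm is Lipschitz and invariant under $-\Pi$. Replace $S^*$ by $S(1,\epsilon,\dots,\epsilon)$, and define moves using the spectral norm of $S(r)$.

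Whenever $r_1>\max_{k\ge2}r_k$, the top singular value of $S(r)$ is simple, so the norm is analytic nearby. Its logarithmic derivative is zero in even directions and $\omega_{11}$ in odd directions. Lemma 2 thus holds with $\nu=\omega_{11}$.

For Stage 1, use one move with $\theta(b)=-1$ on each column $k\ge2$. By (5), this sets $\omega_{kk}=\omega_{11}$. Keep Stages 2 and 3 with $\eta=0$, and let Stage 4 restore the ratios $r_k/r_1=\epsilon$. None of the move parameters depends on $\epsilon$. For small $\epsilon$, the coordinate $r_1$ is therefore strictly largest throughout the block. So again $\Phi(0)=0$ and $\mathrm d\Phi(0)=0$, and the argument above applies. ∎

### B.2 Proof of Proposition 1

Let $\mathcal K_l$ be the convex hull of the rows of $2^{-l}X_l$. These sets are nested by Lemma 1(a). The entries of the victim's attention matrices are at least some $c>0$. Hence each $(I+P)/2$ is a convex combination of $J$, with weight $nc/2$, and a row-stochastic matrix. The diameter of $\mathcal K_l$ therefore shrinks by a factor of at most $1-nc/2$ at each layer.

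The sets $\mathcal K_l$ thus shrink to a point $x\in\mathcal K_0$, and $x\ne0$ by assumption. By Lemma 1(a), the rows of both $2^{-L}X_L$ and $2^{-L}\hat X_L$ lie in $\mathcal K_{m-1}$. Since $m\to\infty$, both matrices converge to $\mathbf 1x^\top$. ∎
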